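\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{apalike}
\allowdisplaybreaks

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\T}{^{\top}}
\newcommand{\x}{\mathsf{x}}
\newcommand{\lm}{\lambda_m^{\bar M}}
\newcommand{\lM}{\lambda_M^{\bar M}}

\begin{document}

\begin{frontmatter}

\title{A Short Stability Proof for Inertial Navigation Observers With Intermittent Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Inertial navigation, hybrid observers, intermittent measurements, exponential stability
\end{keyword}

\begin{abstract}
This paper gives a short, self-contained proof of the exponential stability theorem of Wang and Tayebi for hybrid inertial navigation observers. The hypotheses are theirs: three non-collinear landmarks, sampling intervals bounded above and away from zero, and a matrix inequality on the fixed translational gains. We show from Rodrigues' formula that a held attitude correction reduces the rotation angle of the error. The theorem then follows from a triangular recursion for two scalars, and no hybrid Lyapunov function has to be constructed. One explicit bound on the attitude gain serves for all initial attitude errors below $180^\circ$, provided that the initial correction is small enough. The proof applies with and without gravity estimation, and it extends to the Riccati-based gains with bounded, uniformly positive definite weights.
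\end{abstract}

\end{frontmatter}

\section{Introduction}
We are concerned with estimating the attitude, position and linear velocity of a rigid body from an inertial measurement unit and from landmark positions that are measured only at irregular instants. For this problem, the invariant extended Kalman filter is locally stable \cite{barrau2017}. The hybrid observers of \cite{wang2020a} compute an attitude correction at each measurement and hold it until the next one, so that the attitude estimate is continuous. The main result of that paper, its Theorem~3, states that the fixed-gain observer is exponentially stable on a large set of initial attitude errors, whatever the initial position and velocity errors. Its Theorems~6, 9 and~11 are the versions with gravity estimation and with variable gains.

The original proof constructs a hybrid Lyapunov function in several stages. A weighted trace of the attitude error is augmented with two timer-dependent terms, and its behavior along flows and jumps is estimated with four properties taken from \cite{berkane2017hybrid}. A sublevel-set argument keeps the error away from the undesired critical points. The function is then reweighted to make it strictly decreasing, a second timer-dependent function is built for the translational error, and the two are combined through Young's inequality. We know of no other proof. The tutorial \cite{wang2020b} quotes the theorem with its original restrictions, and the almost global and global results of \cite{wang2024} concern different observers.

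On the other hand, direct arguments exist for related attitude filters. For the continuous-time complementary filter, the unweighted distance of the error from the identity obeys a scalar differential inequality \cite[Eq.~(24)]{berkane2016}. For an observer whose attitude estimate jumps through the Cayley map, exponential convergence holds under a gain condition that does not depend on the initial error; see \cite{berkane2017cdc,berkane2019} and the account in \cite[Section~IV-B]{wang2020b}. These are the closest precedents of our argument. Discrete corrections through the exponential map were studied in \cite{barrau2015}, where a weighted cost is used to prove asymptotic convergence.

In this paper, we prove a counterpart of that scalar inequality for a held correction (Lemma~\ref{lem:step}). Balls around the identity of radius less than $180^\circ$ are then invariant from the first measurement on, and the error contracts in each of them. Thus one estimate replaces both the sublevel-set argument and the attitude Lyapunov function. The rest follows the standard sampled-data practice of working at the sampling instants \cite{nesic1999}. There the held correction is a function of the attitude error and drops out of the state, while the assumed matrix inequality says directly that the unforced translational error contracts. As by-products, we obtain explicit thresholds and remove the dependence of the admissible initial attitudes on the landmark geometry.

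Section~\ref{sec:prelim} fixes the notation and the assumptions. Section~\ref{sec:main} recalls the observers and states the results. Appendices~\ref{app:lemma} and~\ref{app:fixed} contain the entire proof of the main theorem, and Appendix~\ref{app:variable} extends it to variable gains.

\section{Preliminary Material}\label{sec:prelim}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|x\|_P=\sqrt{x\T Px}$ for $P=P\T>0$. The extreme eigenvalues of a symmetric matrix $S$ are $\lambda_m^S\le\lambda_M^S$, and $\mathbb{S}^2$ is the unit sphere of $\mathbb{R}^3$. The matrix $x^\times$ is defined by $x^\times y=x\times y$, and for $B\in\mathbb{R}^{3\times3}$ the vector $\psi(B)$ is defined by $\psi(B)^\times=\frac12(B-B\T)$. Comparing entries gives, for symmetric $S$,
\begin{equation}\label{eq:psi}
\begin{gathered}
\tr(Bx^\times)=-2x\T\psi(B),\qquad \psi(yx\T)=\tfrac12\,x\times y,\\
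\psi(Sx^\times)=\tfrac12(\tr(S)I-S)x .
\end{gathered}
\end{equation}
Every $X\in SO(3)$ equals $\mathcal{R}_a(\theta,u):=\exp(\theta u^\times)$ for some $\theta\in\mathbb{R}$ and $u\in\mathbb{S}^2$, and Rodrigues' formula reads
\begin{equation}\label{eq:rod}
\mathcal{R}_a(\theta,u)=I+\sin\theta\,u^\times+(1-\cos\theta)(uu\T-I).
\end{equation}
The normalized distance $|X|_I\in[0,1]$ from the identity is given by
\begin{equation}\label{eq:dist}
|X|_I^2=\tfrac14\tr(I-X)=\tfrac12(1-\cos\theta)=\tfrac14\|I-X\|^2 .
\end{equation}

\subsection{Hybrid Systems Framework}
Solutions $z(t,j)$ are understood as in \cite{goebel2012}, with $t$ the elapsed time and $j$ the number of jumps. A solution is complete if its domain is unbounded. Let $|z|_{\mathcal A}$ be the distance to a closed set $\mathcal A$. We call $\mathcal A$ \emph{exponentially stable from} $\mathcal D$ if there are $\kappa,\lambda>0$ such that each maximal solution starting in $\mathcal D$ is complete and satisfies
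\begin{equation}\label{eq:ES}
|z(t,j)|_{\mathcal A}\le\kappa e^{-\lambda(t+j)}|z(0,0)|_{\mathcal A}
\end{equation}
on its domain. Our sets $\mathcal D$ contain all points sufficiently close to $\mathcal A$, so this implies exponential stability as defined in \cite{wang2020a}.

\subsection{Kinematics and Measurements}
The attitude $R\in SO(3)$, position $p$ and velocity $v$ obey
\begin{equation}\label{eq:kin}
\dot R=R\omega^\times,\qquad \dot p=v,\qquad \dot v=g+Ra,
\end{equation}
where $g$ is the constant gravity vector. The angular velocity $\omega$ and the apparent acceleration $a$ are known at all times. For known landmarks $p_1,\dots,p_N$, the vectors $y_i=R\T(p_i-p)$ are measured at times $t_1<t_2<\cdots$.

\begin{assum}\label{as:1}
There are $0<T_m\le T_M<\infty$ with $t_1\in[0,T_M]$ and $t_{j+1}-t_j\in[T_m,T_M]$ for $j\ge1$.
\end{assum}
These sequences are the jump times of a timer $\tau\in[0,T_M]$ that flows with $\dot\tau=-1$ and is reset to $\tau^+\in[T_m,T_M]$ at $\tau=0$. All systems below flow and jump with this timer.

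\begin{assum}\label{as:2}
The landmarks are not all collinear.
\end{assum}
Fix weights $k_i>0$ with sum one, and put $p_c=\sum_ik_ip_i$,
\[
M=\sum_{i=1}^Nk_i(p_i-p_c)(p_i-p_c)\T,\quad \bar M=\tfrac12(\tr(M)I-M).
\]
Since $2u\T\bar Mu=\sum_ik_i\|u\times(p_i-p_c)\|^2$, Assumption~\ref{as:2} gives $\bar M>0$.

\section{Hybrid Observers Analysis}\label{sec:main}
\subsection{Fixed-gain Design}
\subsubsection*{Known gravity case:}
With the residuals $e_i=p_i-\hat p-\hat Ry_i$, let
\[
\sigma_R=\frac12\sum_{i=1}^Nk_i(p_i-p_c)\times e_i,\qquad y=\sum_{i=1}^Nk_ie_i .
\]
The fixed-gain observer of \cite{wang2020a} has the following flow (left) and jump (right):
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot{\hat R}&=\hat R(\omega+\hat R\T\eta)^\times, &\quad \hat R^+&=\hat R,\\
\dot\eta&=0, & \eta^+&=k_R\sigma_R,\\
\dot{\hat p}&=\eta^\times(\hat p-p_c)+\hat v, & \hat p^+&=\hat p+k_py,\\
\dot{\hat v}&=\eta^\times\hat v+g+\hat Ra, & \hat v^+&=\hat v+k_vy .
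\end{aligned}
\end{equation}
Its errors are $\tilde R=R\hat R\T$, $\tilde p=p-p_c-\tilde R(\hat p-p_c)$ and $\tilde v=v-\tilde R\hat v$. From $e_i=(I-\tilde R\T)(p_i-p_c)+\tilde R\T\tilde p$ and \eqref{eq:psi} we get $\sigma_R=\psi(M\tilde R)$ and $y=\tilde R\T\tilde p$. With $\x=[\tilde p\T,\tilde v\T]\T$, the closed-loop system is therefore
\begin{equation}\label{eq:H}
\begin{aligned}
\dot{\tilde R}&=-\tilde R\eta^\times, &\quad \tilde R^+&=\tilde R,\\
\dot\eta&=0, & \eta^+&=k_R\psi(M\tilde R),\\
\dot{\x}&=A\x+\delta, & \x^+&=(I-KC)\x .
\end{aligned}
\end{equation}
Here $\x$ has $n=2$ blocks of size three, $A$ has blocks $I_3$ just above the diagonal and zeros elsewhere, $C\x=\tilde p$, and $K=[k_pI_3,k_vI_3]\T$. The blocks of $\delta$ are $0$ and $(I-\tilde R)g$. We only use the bound
\begin{equation}\label{eq:delta}
\|\delta\|\le2\|g\|\,|\tilde R|_I .
\end{equation}

\subsubsection*{Unknown gravity case:}
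In this version, $g$ is replaced in \eqref{eq:obs} by an estimate with $\dot{\hat g}=\eta^\times\hat g$ and $\hat g^+=\hat g+k_gy$. The error $\tilde g=g-\tilde R\hat g$ is constant along flows, and $\dot{\tilde v}=\tilde g$. Appending $\tilde g$ to $\x$ gives \eqref{eq:H} again, with $n=3$, $K=[k_pI_3,k_vI_3,k_gI_3]\T$ and $\delta=0$.

In both cases, the effect of a held correction on the attitude error is described by the following lemma. It is the finite-step analogue of \cite[Eq.~(24)]{berkane2016}.

\begin{lem}\label{lem:step}
Let Assumption~\ref{as:2} hold. For $X\in SO(3)$ and $0\le h\le1/(2\lM)$, put $X'=X\exp(-h\psi(MX)^\times)$. Then $\|\psi(MX)\|\le2\lM|X|_I$ and
\begin{equation}\label{eq:step}
|X'|_I^2\le\big(1-h\lm(1-|X|_I^2)\big)\,|X|_I^2 .
\end{equation}
\end{lem}
\begin{pf}
See Appendix~\ref{app:lemma}.
\end{pf}

Let $z=(\tilde R,\eta,\x,\tau)$ and $\mathcal A=\{z:\tilde R=I,\ \eta=0,\ \x=0\}$, with $|z|_{\mathcal A}^2=|\tilde R|_I^2+\|\eta\|^2+\|\x\|^2$. Put $\Phi(s)=\exp(As)$ and, for $0<\epsilon<1$,
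\begin{equation}\label{eq:const}
\begin{gathered}
k_R^*=\frac1{2T_M\lM},\qquad \eta^*=\frac{1-\epsilon}{T_M},\\
\mathcal D_\epsilon=\{z:|\tilde R|_I\le\epsilon,\ \|\eta\|\le\eta^*\}.
\end{gathered}
\end{equation}
In $\mathcal D_\epsilon$, both $\x\in\mathbb{R}^{3n}$ and $\tau\in[0,T_M]$ are arbitrary. The main theorem is as follows.

\begin{thm}\label{thm:fixed}
Consider \eqref{eq:H}, with known or estimated gravity, under Assumptions~\ref{as:1} and~\ref{as:2}. Suppose that some $P=P\T>0$ satisfies
\begin{equation}\label{eq:LMI}
(I-KC)\T\Phi(s)\T P\,\Phi(s)(I-KC)<P
\end{equation}
for all $s\in[T_m,T_M]$. If $0<k_R\le k_R^*$, then $\mathcal A$ is exponentially stable from $\mathcal D_\epsilon$ for every $0<\epsilon<1$.
\end{thm}
\begin{pf}
See Appendix~\ref{app:fixed}.
\end{pf}

\begin{rem}
Theorems~3 and~6 of \cite{wang2020a} have the same hypotheses, with \eqref{eq:LMI} going back to \cite{ferrante2016}. They assert that, for each $\epsilon$, some positive $k_R^*$ and $\eta^*$ give exponential stability when $|\tilde R(0,0)|_I\le\epsilon(\lm/\lM)^{1/2}$. Since $\lm\le\lM$, Theorem~\ref{thm:fixed} contains both. In addition, $k_R^*$ is independent of $\epsilon$. With $\eta(0,0)=0$, a single gain thus gives convergence from every attitude error below $180^\circ$, although $\kappa$ and $\lambda$ in \eqref{eq:ES} depend on $\epsilon$.
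\end{rem}

\begin{rem}
Let $\eta(0,0)=0$, let the sampling period be $T_M$, and let $\tilde R(0,0)$ be a rotation about an eigenvector of $\bar M$ for $\lM$. By \eqref{eq:psiMX} below, the axis stays fixed and the sampled angle obeys $\theta_{j+1}=\theta_j-k_RT_M\lM\sin\theta_j$. The angle $\pi$ is a fixed point, so $\epsilon=1$ cannot be admitted. The angle $0$ is unstable for $k_R>4k_R^*$, so the gain bound is within a factor of four of the best possible.
\end{rem}

\subsection{Variable-gain Design}
The variable-gain observers of \cite{wang2020a} replace $k_p$ and $k_v$ by $\hat RK_p\hat R\T$ and $\hat RK_v\hat R\T$, and, if gravity is estimated, $k_g$ by $\hat RK_g\hat R\T$. The matrices $K_p,K_v,K_g$ are the successive $3\times3$ blocks of $K$ in
\begin{equation}\label{eq:ric}
\begin{gathered}
K=PC\T(CPC\T+Q_t)^{-1},\\
\dot P=A_tP+PA_t\T+V_t,\qquad P^+=(I-KC)P,
\end{gathered}
\end{equation}
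where $A_t=A-I_n\otimes\omega^\times$ and $P(0)=P(0)\T>0$ is given. With $U=I_n\otimes R$, the errors obey \eqref{eq:H} with $UKR\T$ in place of $K$.

\begin{thm}\label{thm:variable}
Consider the variable-gain observer, with known or estimated gravity, under Assumptions~\ref{as:1} and~\ref{as:2}. Let $\omega$ and $V_t$ be continuous, and let the symmetric matrices $V_t$ and $Q_t$ be bounded and uniformly positive definite. If $0<k_R\le k_R^*$, then $\mathcal A$ is exponentially stable from $\mathcal D_\epsilon$ for every $0<\epsilon<1$.
\end{thm}
\begin{pf}
See Appendix~\ref{app:variable}.
\end{pf}

\begin{rem}
Theorem~\ref{thm:variable} contains Theorems~9 and~11 of \cite{wang2020a}, which are stated for $U\T\x$, a vector with the same norm as $\x$. Their assumption that $\omega$ is bounded is not needed.
\end{rem}

\section{Conclusion}
The stability theorems of \cite{wang2020a} have been derived from two contractions at the sampling instants: one for the rotation angle of the attitude error, and one for the translational error in a quadratic norm. The first takes two applications of Rodrigues' formula. For fixed gains, the second is the hypothesis of the theorem. The observers themselves are unchanged, and the thresholds \eqref{eq:const} are explicit.

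\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{lem:step}}\label{app:lemma}
Write $X=\mathcal{R}_a(\theta,u)$, $r=|X|_I$ and $b=u\T\bar Mu\in[\lm,\lM]$. From \eqref{eq:psi}, \eqref{eq:rod} and $u\times Mu=-2u\times\bar Mu$ we obtain
\begin{equation}\label{eq:psiMX}
\psi(MX)=\sin\theta\,\bar Mu-(1-\cos\theta)\,u\times\bar Mu ,
\end{equation}
which is the angle-axis form of \cite[Eq.~(10)]{berkane2016}. The second term is orthogonal to $u$ and to $\bar Mu$, and $\sin^2\theta+(1-\cos\theta)^2=4r^2$. Hence $u\T\psi(MX)=b\sin\theta$ and
\[
\|\psi(MX)\|^2\le4r^2\|\bar Mu\|^2\le4\lM br^2 ,
\]
which proves the first claim.

Write $h\psi(MX)=\alpha w$ with $\alpha\ge0$ and $w\in\mathbb{S}^2$. Since $\sin^2\theta=4r^2(1-r^2)$ and $2h\lM\le1$, the last two relations give
\begin{equation}\label{eq:two}
\alpha\sin\theta\,u\T w=4hbr^2(1-r^2),\quad \alpha^2\le2hbr^2\le1 .
\end{equation}
Now expand the second factor of $X'=X\mathcal{R}_a(-\alpha,w)$ by \eqref{eq:rod}. Using \eqref{eq:psi} and $\psi(X)=\sin\theta\,u$, we find
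\begin{align*}
\tr X'-\tr X={}&2\sin\alpha\,\sin\theta\,u\T w\\
&-(1-\cos\alpha)(\tr X-w\T Xw).
\end{align*}
As $\sin\alpha\ge\frac34\alpha$ on $[0,1]$, \eqref{eq:two} shows that the first term is at least $6hbr^2(1-r^2)$. Next, $\tr X=1+2\cos\theta$ and $w\T Xw\ge\cos\theta$, so $\tr X-w\T Xw\le2(1-r^2)$. As $0\le1-\cos\alpha\le\alpha^2/2$, \eqref{eq:two} shows that the subtracted term is at most $2hbr^2(1-r^2)$. Therefore
\[
r^2-|X'|_I^2=\tfrac14(\tr X'-\tr X)\ge hbr^2(1-r^2),
\]
and \eqref{eq:step} follows from $b\ge\lm$. \hfill$\square$

\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}
We write $f\lesssim f'$ if $f\le cf'$ for a constant $c>0$ that does not depend on the solution, its sampling times, or $(t,j)$.

Take a maximal solution starting in $\mathcal D_\epsilon$, and put $t_0=0$, $s_j=t_{j+1}-t_j$ and $E=|z(0,0)|_{\mathcal A}$. Between jumps $\eta$ is constant, so the flow equations are affine and the solution is complete. By \eqref{eq:delta} and variation of constants, for $j\ge0$ and $t\in[t_j,t_{j+1}]$,
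\begin{equation}\label{eq:voc}
\|\x(t,j)-\Phi(t-t_j)\x(t_j,j)\|\lesssim\max_{[t_j,t_{j+1}]}|\tilde R(\cdot,j)|_I .
\end{equation}

First, consider the interval before the first measurement. There $\|\dot{\tilde R}\|=\|\eta(0,0)\|$, so \eqref{eq:dist} gives
\[
|\tilde R(t,0)|_I\le|\tilde R(0,0)|_I+\tfrac12T_M\|\eta(0,0)\|\le\bar\epsilon ,
\]
where $\bar\epsilon=(1+\epsilon)/2<1$. The first inequality and \eqref{eq:voc} also show that $|z(t,0)|_{\mathcal A}\lesssim E$.

Next, for $j\ge1$, measure the errors just before the $j$-th jump by
\[
r_j=|\tilde R(t_j,j-1)|_I,\qquad \nu_j=\|\x(t_j,j-1)\|_P .
\]
For $t\in[t_j,t_{j+1}]$, the rotation $\tilde R(t,j)$ is the $X'$ of Lemma~\ref{lem:step} with $X=\tilde R(t_j,j-1)$ and $h=k_R(t-t_j)\le1/(2\lM)$. Hence
\begin{equation}\label{eq:inter}
|\tilde R(t,j)|_I\le r_j,\qquad \|\eta(t,j)\|\lesssim r_j .
\end{equation}
In particular $r_j\le r_1\le\bar\epsilon$ for all $j\ge1$, and \eqref{eq:step} gives
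\begin{equation}\label{eq:att}
r_{j+1}^2\le\big(1-k_RT_m\lm(1-\bar\epsilon^2)\big)r_j^2 .
\end{equation}
Condition \eqref{eq:LMI} says that the operator norm of $\Phi(s)(I-KC)$ with respect to $\|\cdot\|_P$ is less than one. By continuity, so is its maximum over $s\in[T_m,T_M]$. Together with \eqref{eq:voc}--\eqref{eq:att}, this yields constants $\rho\in(0,1)$ and $c>0$ with
\begin{equation}\label{eq:rec}
r_{j+1}\le\rho r_j,\qquad \nu_{j+1}\le\rho\nu_j+cr_j\qquad(j\ge1).
\end{equation}

Finally, induction on \eqref{eq:rec} gives $r_j\le\rho^{j-1}r_1$ and $\nu_j\le\rho^{j-1}\nu_1+c(j-1)\rho^{j-2}r_1$. By \eqref{eq:voc}, \eqref{eq:inter} and $r_1+\nu_1\lesssim E$,
\[
|z(t,j)|_{\mathcal A}\lesssim r_j+\nu_j\lesssim j\rho^jE\lesssim\rho^{(j+1)/2}E
\]
for $j\ge1$. We have already seen that the last bound holds for $j=0$. Since $t+j\le(j+1)(1+T_M)$, this is \eqref{eq:ES} with $\lambda=-\ln\rho/(2+2T_M)$. \hfill$\square$

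\section{Proof of Theorem \ref{thm:variable}}\label{app:variable}
Let $P_j$, $Q_j$ and $K_j$ be the values of $UPU\T$, $RQ_tR\T$ and $UKR\T$ just before the $j$-th jump. Put $\Phi_j=\Phi(s_j)$ and $F_j=\Phi_j(I-K_jC)$. For symmetric matrices, $\lesssim$ refers to the semidefinite order. Constants may now also depend on $P(0)$ and on the bounds for $V_t$ and $Q_t$. We will show that, for some $\rho\in(0,1)$, all $j\ge1$ and all $\xi\in\mathbb{R}^{3n}$,
\begin{equation}\label{eq:goal}
I\lesssim P_j\lesssim I,\quad \|K_j\|\lesssim1,\quad \|F_j\xi\|_{P_{j+1}^{-1}}\le\rho\|\xi\|_{P_j^{-1}} .
\end{equation}
Appendix~\ref{app:fixed} then applies with $\nu_j=\|\x(t_j,j-1)\|_{P_j^{-1}}$ and with \eqref{eq:goal} in place of \eqref{eq:LMI}. The use of this norm is classical \cite{deyst1968}, and inequalities of the type \eqref{eq:info} below are used in \cite{battistelli2014}. We include the argument for completeness.

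First, $\dot U=U(I_n\otimes\omega^\times)$, $UA=AU$ and $CU=RC$. Hence $UPU\T$ and $UKR\T$ satisfy \eqref{eq:ric} with $A$, $UV_tU\T$ and $RQ_tR\T$ in place of $A_t$, $V_t$ and $Q_t$. Let $S_j$ be the value of $UPU\T$ at $(t_j,j)$. Integrating the flow gives, for $j\ge0$,
\begin{gather}
P_{j+1}=\Phi_jS_j\Phi_j\T+W_j,\label{eq:pred}\\
W_j=\int_{t_j}^{t_{j+1}}\Phi(t_{j+1}-t)\,UV_tU\T\,\Phi(t_{j+1}-t)\T dt .\nonumber
\end{gather}
For $j\ge1$, the jump $S_j=(I-K_jC)P_j$ has the usual information and Joseph forms
\begin{align}
S_j^{-1}&=P_j^{-1}+C\T Q_j^{-1}C,\label{eq:upd1}\\
S_j&=(I-K_jC)P_j(I-K_jC)\T+K_jQ_jK_j\T .\label{eq:upd2}
\end{align}
By induction, all $P_j$ and $S_j$ exist and are positive definite. Since $\Phi(s)$ and its inverse are bounded on $[0,T_M]$, we have $W_j\lesssim I$ for $j\ge0$. For $j\ge1$ we also have $I\lesssim W_j$, because $s_j\ge T_m$. Thus \eqref{eq:pred} gives $I\lesssim P_j$ for all $j\ge1$, the case $j=1$ coming from $P(0)>0$.

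Next, we bound $P_j$ from above. By the lower bound and \eqref{eq:upd1}, $I\lesssim S_j$. Hence $W_j\lesssim\Phi_jS_j\Phi_j\T$, and so $P_{j+1}\lesssim\Phi_jS_j\Phi_j\T$. Inverting and using \eqref{eq:upd1} again, we get
\begin{equation}\label{eq:info}
P_j^{-1}+C\T C\lesssim\Phi_j\T P_{j+1}^{-1}\Phi_j\qquad(j\ge1).
\end{equation}
Applying \eqref{eq:info} at the $n$ indices $j,\dots,j+n-1$ yields, uniformly in $\xi$,
\[
\sum_{i=j}^{j+n-1}\|C\Phi(t_i-t_{j+n})\xi\|^2\lesssim\xi\T P_{j+n}^{-1}\xi .
\]
The map $s\mapsto C\Phi(s)\xi$ is a polynomial of degree less than $n$ whose derivatives at zero are the blocks of $\xi$. It cannot vanish at $n$ distinct points unless $\xi=0$. The sum is therefore a positive continuous function of the unit vector $\xi$ and of $(s_j,\dots,s_{j+n-1})\in[T_m,T_M]^n$, and by compactness it has a positive minimum. Thus $P_j\lesssim I$ for $j>n$. For $j\le n$, the same bound follows from \eqref{eq:pred} and $S_j\le P_j$. The formula for the gain now gives $\|K_j\|\lesssim1$.

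Finally, $P_{j+1}\lesssim I\lesssim W_j$ for $j\ge1$, so $W_j\ge(1-\rho^2)P_{j+1}$ for a constant $\rho\in(0,1)$. By \eqref{eq:pred} and \eqref{eq:upd2},
\[
F_jP_jF_j\T\le P_{j+1}-W_j\le\rho^2P_{j+1} .
\]
Equivalently, $\|P_{j+1}^{-1/2}F_jP_j^{1/2}\|\le\rho$, which is the last part of \eqref{eq:goal}. \hfill$\square$

\end{document}
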